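# The limits of variance reduction for Random Coordinate Descent-Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

When the gradient of a log-density on $\mathbb R^d$ must be assembled from partial derivatives or finite differences, Langevin Monte Carlo (LMC) can be run with a cheap unbiased surrogate instead. With their variance-reduced surrogate RCAD, Ding and Li reach Wasserstein accuracy $\epsilon$ using $\widetilde O(d^{3/2}/\epsilon)$ evaluations in the overdamped case and $\widetilde O(d^{4/3}/\epsilon^{2/3}+d^{1/2}/\epsilon)$ in the underdamped case. They leave other surrogates to future work.

We prove a lower bound for all surrogates at once. Every unbiased surrogate built from function values and directional derivatives needs $\widetilde\Omega(d^{5/4}/\epsilon^{1/2})$ evaluations in overdamped LMC and $\widetilde\Omega(d^{7/6}/\epsilon^{1/3})$ in underdamped LMC. The surrogate may query anywhere and use unlimited memory and computation. At fixed accuracy, even superpolynomially many free evaluations before the run do not help. A simple scheme attains both bounds up to logarithms.

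The proof rests on a second lower bound, which holds for arbitrary algorithms. Following the diffusion path by path requires $\widetilde\Omega(d^{3/2}/\epsilon)$ and $\widetilde\Omega(d^{4/3}/\epsilon^{2/3})$ evaluations, respectively. The exponents of Ding and Li are therefore optimal for the quantity that their proofs control.

## 1 Introduction

Many Bayesian computations require samples from a density $p\propto e^{-f}$ on $\mathbb R^d$, where $f$ is strongly convex and has a Lipschitz gradient. Overdamped and underdamped LMC (O-LMC and U-LMC) produce them by discretizing a diffusion driven by $\nabla f$ [1, 2]. If $f$ is available only through a solver, each directional derivative is a separate computation, and one gradient costs $d$ of them.

Ding and Li [3] replace $\nabla f$ by a random surrogate that needs one new partial derivative per step. They show that the plain random coordinate surrogate saves nothing, while RCAD, which stores old derivatives, lowers the cost. They later obtained the same rates for a surrogate of SVRG type [4]. The first paper names several further candidates: random directions, nonuniform coordinate selection, and other forms of variance reduction.

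One might hope that a good enough surrogate makes the cost nearly linear in $d$, since other samplers achieve this. The Gibbs sampler needs $\widetilde O(d)$ coordinate updates at fixed condition number [5]. At condition number $2$ and constant total variation error, $d^{o(1)}$ full gradients suffice [6].

The lower bounds known to us do not decide the question. Those in [3, 7, 8] concern particular algorithms. Those in [9, 10] let an adversary choose the gradient noise, whereas here the user designs it. Those in [11, 12] apply to every sampler, so they cannot detect an obstruction specific to LMC.

### 1.1 Contribution

We determine, up to logarithms, the least cost that any unbiased surrogate can achieve in O-LMC and U-LMC.

Our main result is the lower bound, Theorem 4.1. It covers RCAD, SVRG, random directions, adaptive importance sampling, and control variates learned in advance. A Gaussian example could not prove it, because $O(d^2)$ evaluations determine a quadratic and make its gradient free thereafter. We perturb a quadratic by a smooth Gaussian random field instead.

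The argument has two parts. Theorem 4.2 shows that no algorithm can follow a given trajectory of the diffusion cheaply. An energy balance then shows that an unbiased chain which stays within $\epsilon$ of the target *in law* follows its own trajectory to within $O((\epsilon\sqrt d)^{1/2})$. Theorem 5.1 supplies a scheme showing that the resulting bound is sharp.

| Number of evaluations | Overdamped | Underdamped |
|---|---|---|
| RCAD and SVRG [3, 4] | $\widetilde O(d^{3/2}/\epsilon)$ | $\widetilde O(d^{4/3}/\epsilon^{2/3}+d^{1/2}/\epsilon)$ |
| Following the path, any algorithm | $\widetilde\Omega(d^{3/2}/\epsilon)$ | $\widetilde\Omega(d^{4/3}/\epsilon^{2/3})$ |
| Sampling, best unbiased surrogate | $\widetilde\Theta(d^{5/4}/\epsilon^{1/2})$ | $\widetilde\Theta(d^{7/6}/\epsilon^{1/3})$ |

*Table 1. The conditioning is fixed and tildes hide logarithms. The overdamped entry of the first row assumes a Lipschitz Hessian. The other entries assume a Lipschitz gradient. Section 4 gives the ranges of $\epsilon$ in which the lower bounds survive higher smoothness.*

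The closest earlier result is due to Cao, Lu and Wang [13]. By perturbing a quadratic, they prove that $N$ full gradients leave a strong error $\Omega(\sqrt d\,N^{-3/2})$ for the underdamped diffusion. Our underdamped pathwise bound is $d$ times the query count that theirs implies, up to a logarithm. Their proof uses one-dimensional bumps, and it covers neither function values nor a uniformly Lipschitz Hessian. Bounds of Clark–Cameron type [14] come from limited knowledge of the Brownian path, which we reveal in full.

Several ingredients are borrowed. Gaussian priors are standard in information-based complexity [15]. Kernels that are squares of other kernels were used for quadrature lower bounds in [16, 17]. It is well known that gradient noise heats a Langevin chain [18]. Our upper bound absorbs this noise into the Gaussian increment, as in [19, 20, 21]. It also uses the first-order accuracy of O-LMC without a Lipschitz Hessian, due to Pedrotti and Whalley [22]. We include a proof of the form we need.

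### 1.2 Organization

Sections 2 and 3 describe the schemes and define their cost. Section 4 states the lower bounds, and Section 5 gives the matching scheme. All proofs are in the appendices.

## 2 Essential ingredients

### 2.1 Overdamped and underdamped Langevin dynamics

We write both diffusions of [3] as
$$
\mathrm dS_t=\mathsf AS_t\,\mathrm dt+\mathsf J\big(-\nabla f(X_t)\,\mathrm dt+\varsigma\,\mathrm dB_t\big), \tag{1}
$$
where $X_t$ is the position component of the state $S_t$. Suppose $\mu I\preceq\nabla^2f\preceq LI$, and put $\gamma=1/L$.

- **Overdamped.** The state is $s=x$, with $\mathsf A=0$, $\mathsf J=I$ and $\varsigma=\sqrt2$. The invariant law is $\pi=p$. Set $|s|_*=|x|$, $\omega=\mu$ and $\alpha=1$.
- **Underdamped.** The state is $s=(x,v)$, with $\mathsf As=(v,-2v)$, $\mathsf Jw=(0,\gamma w)$ and $\varsigma=2/\sqrt\gamma$. The invariant law is $\pi=p\otimes\mathcal N(0,\gamma I)$. Set $|s|_*^2=|x|^2+|x+v|^2$, $\omega=\gamma\mu/2$ and $\alpha=2$.

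The exponent $\alpha$ records that the position moves a squared distance of order $d\,t^\alpha$ in a short time $t$.

The drift $\mathsf b(s)=\mathsf As-\mathsf J\nabla f(x)$ is contractive [2]:
$$
\langle s-s',\mathsf b(s)-\mathsf b(s')\rangle_*\le-\omega|s-s'|_*^2. \tag{2}
$$
Indeed, in the underdamped case let $a$ and $w$ be the differences of $x$ and of $x+v$. The left side is $-|a|^2-|w|^2+\langle w,(2I-\gamma\bar H)a\rangle$ for an averaged Hessian $\bar H$.

Let $B$ be a two-sided Brownian motion. By (2), the solution started from $0$ at time $t_0$ converges as $t_0\to-\infty$. We call the limit the *stationary solution*. It is determined by $f$ and $B$, and has law $\pi$ at every time.

### 2.2 LMC with a gradient surrogate

A *query* returns the exact value of $f(z)$ or of $\langle u,\nabla f(z)\rangle$, for any chosen $z,u\in\mathbb R^d$. A partial derivative costs one query and a centered finite difference costs two.

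A *scheme* has a stepsize $h\in(0,1]$ and iterates
$$
s^{m+1}=e^{h\mathsf A}s^m-\mathsf J_hF^m+\varsigma\int_0^he^{(h-t)\mathsf A}\mathsf J\,\mathrm dB_{mh+t},
\qquad \mathsf J_h=\int_0^he^{t\mathsf A}\mathsf J\,\mathrm dt. \tag{3}
$$
For $F^m=\nabla f(x^m)$ this is O-LMC or U-LMC.

Let $\mathcal P_m$ denote the entire history before step $m$, including any preprocessing. The surrogate $F^m$ is computed by an arbitrary measurable rule from $\mathcal P_m$, fresh random numbers, and any number of adaptive queries. That number may be zero. The Brownian increment of step $m$ is drawn afterwards. For fixed $f$, the *bias* and *noise* are
$$
\beta^m=\mathbb E[F^m\mid\mathcal P_m]-\nabla f(x^m),\qquad \zeta^m=F^m-\mathbb E[F^m\mid\mathcal P_m].
$$
The surrogates of [3, 4] have no bias apart from the finite-difference error.

## 3 Notations

### 3.1 Assumption

Fix $0<\mu<L$, $H>0$ and an integer $k\ge1$.

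**Assumption 3.1.** *The function $f$ is of class $C^{k+1}$, satisfies $\nabla f(0)=0$, and obeys*
$$
\mu I\preceq\nabla^2f\preceq LI,\qquad |\nabla^jf|_{\rm op}\le H\quad(3\le j\le k+1).
$$

Here $|\cdot|_{\rm op}$ is the operator norm of a multilinear form. Denote this class by $\mathcal F_k$. The classes $\mathcal F_1$ and $\mathcal F_2$ correspond to the two sets of assumptions in [3].

Positive constants $c,C,c_0,\dots$ depend only on $\mu,L,H,k$. We write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$ and $\|Y\|_*=(\mathbb E|Y|_*^2)^{1/2}$. Integration by parts and strong convexity give
$$
\mathbb E_p\langle x,\nabla f\rangle=d,\qquad \mu d\le\mathbb E_p|\nabla f|^2\le Ld,\qquad \mathbb E_p|x|^2\le d/\mu. \tag{4}
$$

### 3.2 Wasserstein distance and cost

Let $q_m$ be the law of $s^m$. As in [3], accuracy is the quadratic Wasserstein distance $W_2(q_m,\pi)$ on the full state.

A scheme started at $s^0=0$ has *cost $N$ at accuracy $\epsilon$ on $\mathcal F_k$* if there is an index $M$ with the following property. For every potential $f(\cdot-x^*)$ with $f\in\mathcal F_k$ and $|x^*|\le\sqrt d$:

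- $\|\beta^m\|\le\epsilon$ for all $m$;
- $W_2(q_m,\pi)\le\epsilon$ for all $m\ge M$;
- for all $m\ge M$, producing $s^m$ takes at most $Nm/M$ queries in expectation.

Thus $N$ queries reach the accuracy, and spending at the same rate maintains it. The guarantees in [3, 4] have this form.

### 3.3 Tracking error

A *tracking algorithm* is a randomized adaptive algorithm with two phases. It first makes a bounded number of free queries without seeing $B$. It then sees the whole path $B$, makes charged queries, and outputs $\hat x$. Its error is $\|\hat x-X_0\|$, where $X$ is the position of the stationary solution.

The proofs in [3, Appendices B and C] compare the chain with a stationary solution driven by the same Brownian motion. The rates obtained there are therefore also tracking rates.

## 4 Arbitrary gradient surrogates in LMC, two negative results

For real $n\ge2$, put
$$
\mathcal E(n)=\frac{\min\{1,\,d/n^\alpha\}^{k-1}}{n^{\alpha+1}\log n},\qquad N_0=d\,2^{\min\{n,d\}/6}.
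$$

### 4.1 Lower bound for sampling

The first theorem bounds the price of keeping a chain accurate for one relaxation period, however it was prepared.

**Theorem 4.1.** *Let $d\ge12$, $n\ge2$, $0<\epsilon<\sqrt d$ and $M\ge0$. Put $K=\lceil(\omega h)^{-1}\log(\sqrt d/\epsilon)\rceil$. Suppose a scheme satisfies the following for every $f\in\mathcal F_k$:*

1. *$W_2(q_m,\pi)\le\epsilon$ for $M\le m\le M+K$.*
2. *$\|\beta^m\|\le\epsilon$ for $M\le m<M+K$.*
3. *Producing $s^{M+K}$ takes at most $nd$ queries in expectation, not counting the first $\lfloor N_0\rfloor$ queries made before step $M$.*

*Then $\epsilon\ge c\sqrt d\,\mathcal E(n)$.*

**Corollary 4.1.** *Let $d\ge12$ and $\Lambda=\sqrt d/\epsilon\ge C$. If $k\ge2$, assume also that $\Lambda\le d^{1+1/\alpha}$. Every scheme with cost $N$ at accuracy $\epsilon$ on $\mathcal F_k$ satisfies*
$$
N\ge c\,d\,\Lambda^{1/(\alpha+1)}(\log\Lambda)^{-3/2}.
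$$

Both statements are proved in Appendix B. The corollary gives $\widetilde\Omega(d^{5/4}/\epsilon^{1/2})$ for O-LMC and $\widetilde\Omega(d^{7/6}/\epsilon^{1/3})$ for U-LMC. Bounds on any fixed number of higher derivatives do not help as long as $\epsilon\ge d^{-3/2}$ and $\epsilon\ge d^{-1}$, respectively. At fixed $\epsilon$, the theorem allows $\exp(\widetilde\Omega(d^{1/4}))$ and $\exp(\widetilde\Omega(d^{1/6}))$ free queries.

Some restriction on the bias is necessary. The choice $F^m=(x^m-y)/h$ pins the overdamped chain next to a point $y$, which could come from any other sampler.

### 4.2 Lower bound for tracking

The second theorem places no restriction on the algorithm.

**Theorem 4.2.** *Let $d\ge12$ and $n\ge2$. Suppose a tracking algorithm makes at most $N_0$ free queries and, for every $f\in\mathcal F_k$, at most $nd$ charged queries in expectation. Then*
$$
\sup_{f\in\mathcal F_k}\|\hat x-X_0\|^2\ge c\,d\,\mathcal E(n).
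$$

The proof is in Appendix A. For $\epsilon\le c\sqrt d$ and $k=1$, the theorem gives the second row of Table 1. The same bounds hold for every fixed $k$ when $\epsilon\ge d^{-1/2}$ in the overdamped case and $\epsilon\ge d^{-1/4}$ in the underdamped case.

Consequently RCAD-O-LMC is an optimal tracking algorithm on $\mathcal F_2$ for $d^{-1/2}\le\epsilon\le c\sqrt d$, up to logarithms. So is RCAD-U-LMC on $\mathcal F_1$ for $d^{-5/2}\le\epsilon\le c\sqrt d$. In these ranges no integrator or estimator, biased or not, can improve the exponents of [3] through a synchronous comparison with the diffusion.

## 5 Sparse coordinate refreshment on O/U-LMC, a positive result

### 5.1 Algorithm

To show that Corollary 4.1 is sharp, we modify the SVRG surrogate of [4]. Coordinates are queried independently, and their expected number per step is a parameter that may be far above or below one.

> **Algorithm 1.**
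>
> **Preparation.** Choose $h$ and $s^0$. Set $\ell=\lceil h^{-\alpha/(\alpha+1)}\rceil$.
>
> **Run.** For $m=0,1,\dots$:
> 1. If $\ell$ divides $m$, compute and store $\hat g=\nabla f(x^m)$.
> 2. Draw independent Bernoulli variables $\eta_1,\dots,\eta_d$ with mean $1/\ell$.
> 3. Set $F_i^m=\hat g_i+\ell\eta_i(\partial_if(x^m)-\hat g_i)$, querying only the coordinates with $\eta_i=1$.
> 4. Update the state by (3).
>
> **Output.** $\{x^m\}$.

### 5.2 Convergence and numerical cost analysis

**Theorem 5.1.** *Let $f\in\mathcal F_1$, $|s^0|\le\sqrt d$ and $h\le c$. Algorithm 1 is unbiased, and for all $m$,*
$$
W_2(q_m,\pi)\le C\sqrt d\,\big(e^{-\omega hm/8}+h\big).
$$

The proof is in Appendix C. Take $h=c/\Lambda$ and $M=\lceil Ch^{-1}\log\Lambda\rceil$. For $m\ge\ell$, the first $m$ steps use at most $3dm/\ell$ partial derivatives in expectation. The algorithm commutes with translations, so its cost is at most
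$$
3dM/\ell\le C\,d\,\Lambda^{1/(\alpha+1)}\log\Lambda.
$$
This matches Corollary 4.1 up to logarithms and completes Table 1.

## 6 Conclusion and future work

Unbiased variance reduction can lower the dimension exponents of [3] from $3/2$ and $4/3$ to $5/4$ and $7/6$, and no further. For following the diffusion itself, the original exponents are already optimal.

We have not tracked the condition number. For $k\ge2$ and $\Lambda>d^{1+1/\alpha}$, our sampling bounds do not match. Theorem 4.1 concerns the update (3), and extending it to splitting integrators would require an energy balance for each of them.

## A Proof of the tracking lower bound (Theorem 4.2)

We add to a quadratic a random field that decorrelates along the trajectory in time $\tau$. To first order, the displacement of $X_0$ is a linear functional of this field. We show that learning a fixed fraction of its variance takes order $d/\tau$ queries.

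Fix $\tau\in(0,1/2]$. Until the final step, constants do not depend on $\tau$ or on the parameter $\delta$ introduced below.

### A.1 The quadratic reference process

Let $\lambda=(\mu+L)/2$, and let $Z_t$ be the stationary position for the potential $\lambda|x|^2/2$. The response functions of the overdamped and underdamped dynamics are, respectively,
$$
g(t)=e^{-\lambda t},\qquad 
g(t)=\gamma\,\frac{e^{-\lambda_-t}-e^{-\lambda_+t}}{\lambda_+-\lambda_-},\quad \lambda_\pm=1\pm\sqrt{1-\gamma\lambda}.
$$
In both cases $g$ is bounded, positive on $(0,\infty)$, and has integral $1/\lambda$.

Suppose $f=\lambda|x|^2/2+\psi\in\mathcal F_1$ with $\nabla\psi$ bounded. Subtract the two equations, apply variation of constants, and send the starting time to $-\infty$. This gives
$$
X_0-Z_0=-\int_0^\infty g(t)\nabla\psi(X_{-t})\,\mathrm dt. \tag{5}
$$

The coordinates of $Z$ are independent centered Gaussian processes. Their covariance function solves the same homogeneous differential equation as $g$. Its value at zero is $1/\lambda$, and in the underdamped case its derivative there is zero. It therefore equals $\int_{|t|}^\infty g$.

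Set $r^2=d\tau^\alpha$ and $y_t=Z_{-t}/r$. Then $y_t-y_{t'}\sim\mathcal N(0,a(t-t')I)$, where
$$
a(t)=\frac2{r^2}\int_0^{|t|}g\ \asymp\ \frac1d\Big(\frac{\min\{|t|,1\}}\tau\Big)^\alpha. \tag{6}
$$
For $Y\sim\mathcal N(0,aI)$ and $d\ge12$,
$$
\big(\mathbb Ee^{-3|Y|^2/4}\big)^{1/3}=(1+3a/2)^{-d/6}\le(1+ad/8)^{-2}, \tag{7}
$$
because $(1+b/d)^d$ increases with $d$.

Put $\theta(t)=(1+3a(t)/2)^{-d/6}$. By (6) and (7), $\theta(t)\le C(1+|t|/\tau)^{-2}+C\tau^2$. Hence
$$
\sup_t\int_0^\infty g(t')\,\theta(t-t')\,\mathrm dt'\le C\tau. \tag{8}
$$
With $R=\tau^{-2}$, Markov's inequality and (7) also give
$$
\mathbb P(|y_0|\notin[2,R])\le e^3\,\mathbb Ee^{-3|y_0|^2/4}+\frac{d}{\lambda r^2R^2}\le C\tau^2. \tag{9}
$$

### A.2 The random potential

Let $\mathbb H=\ell^2(\mathbb N_0^d)$, and define the smooth map $\phi:\mathbb R^d\to\mathbb H$ by
$$
\phi_\nu(y)=e^{-|y|^2/2}\frac{y^\nu}{\sqrt{\nu!}},\qquad\text{so that}\qquad\langle\phi(y),\phi(y')\rangle=e^{-|y-y'|^2/2}.
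$$
We identify $\mathbb H\otimes\mathbb H$ with the Hilbert–Schmidt operators through $(a\otimes b)w=a\langle b,w\rangle$.

Take independent standard Gaussians $\xi_{\nu\nu'}$, independent of $B$ and of the algorithm's random seed. Put $\Xi(Y)=\sum\xi_{\nu\nu'}Y_{\nu\nu'}$ and
$$
G(y)=\Xi\big(\phi(y)\otimes\phi(y)\big).
$$
Almost surely the coefficients grow at most polynomially, so this series converges locally uniformly with all its derivatives. The covariance of $G$ is $e^{-|y-y'|^2}$.

Fix a smooth nonincreasing function $\vartheta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. The cutoff $\chi(y)=\vartheta(|y|^2/R^2)-\vartheta(|y|^2)$ equals $1$ for $2\le|y|\le R$. It vanishes for $|y|\le1$ and for $|y|\ge2R$. Its derivatives of each fixed order have operator norms bounded independently of $d$ and $R$.

For $\delta>0$, define
$$
f(x)=\frac\lambda2|x|^2+\psi(x),\qquad \psi(x)=\sigma r\,(\chi G)(x/r),\qquad 
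\sigma=\frac{\delta\,r\min\{1,r\}^{k-1}}{\sqrt{d\log(1/\tau)}}. \tag{10}
$$

**Lemma A.1.** *There is an event $\mathcal G$, depending only on $G$, with $\mathbb P(\mathcal G^c)\le\tau^3$, on which $|\nabla^j\psi|_{\rm op}\le C\delta$ everywhere for $2\le j\le k+1$. In particular, $f\in\mathcal F_k$ on $\mathcal G$ if $\delta\le c$.*

*Proof.* For $0\le j\le k+1$, consider the Gaussian process $\nabla^jG(y)[u_1,\dots,u_j]$ on the set $|y|\le2R$, $|u_i|\le1$. The spectral measure of $G$ is the law of $w\sim\mathcal N(0,2I)$. The variance of the process is thus $\mathbb E\prod_i\langle w,u_i\rangle^2\le C\prod_i|u_i|^2$.

The same bound for $j+1$, together with multilinearity, shows that its $L^2$ metric is at most $C(|y-y'|+\sum_i|u_i-u_i'|)$. Its covering numbers therefore satisfy $\mathcal N(b)\le(CR/b)^{(j+1)d}$.

We use Dudley's bound and Gaussian concentration [23]. For a continuous centered Gaussian process on a compact set with variances at most $v$, they state that, with probability at least $1-2e^{-t^2/2}$, the supremum of its absolute value is at most
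$$
C\sqrt v\,(1+t)+C\int_0^{2\sqrt v}\sqrt{\log\mathcal N(b)}\,\mathrm db.
$$
Hence, with probability at least $1-\tau^3$, all our $k+2$ suprema are at most $C\sqrt{d\log(1/\tau)}$. The product rule now gives $|\nabla^j\psi|_{\rm op}\le C\delta\,r^{2-j}\min\{1,r\}^{k-1}\le C\delta$. Finally, $\psi$ vanishes near the origin. ∎

### A.3 The linear response

Define
$$
U=\int_0^\infty g(t)\nabla G(y_t)\,\mathrm dt.
$$

**Lemma A.2.** *We have $c\,d\tau\le\|U\|^2\le C\,d\tau$ and $\mathbb E|U|^4\le Cd^2$. If $\delta\le c$, then*
$$
\|\mathbf 1_{\mathcal G}(X_0-Z_0+\sigma U)\|\le C(\delta+\sqrt\tau)\,\sigma\sqrt{d\tau}. \tag{11}
$$

*Proof.* Differentiating the covariance gives $\mathbb E\langle\nabla G(y),\nabla G(y+w)\rangle=(2d-4|w|^2)e^{-|w|^2}$. Its average over $w\sim\mathcal N(0,aI)$ is $2d(1+2a)^{-d/2-1}$. Thus
$$
\|U\|^2=2d\iint g(t)g(t')\big(1+2a(t-t')\big)^{-d/2-1}\,\mathrm dt\,\mathrm dt'.
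$$
The upper bound follows from (8). For the lower bound, restrict to $1\le t\le2$ and $t\le t'\le t+\tau$. There $a\le C/d$ by (6), so the integrand is at least $c$. The fourth moment follows from Minkowski's inequality and $\nabla G(y)\sim\mathcal N(0,2I)$.

Define $\widetilde U$ like $U$, with $\chi G$ in place of $G$. Since $G$ and $y_0$ are independent, (9) gives
$$
\|U-\widetilde U\|\le\lambda^{-1}\big\|\nabla((1-\chi)G)(y_0)\big\|\le C\tau\sqrt d.
$$
The number $\rho=\|\mathbf 1_{\mathcal G}(X_t-Z_t)\|$ is finite and independent of $t$. Since $\sigma\widetilde U=\int g(t)\nabla\psi(Z_{-t})\,\mathrm dt$, equation (5) and Lemma A.1 give
$$
\|\mathbf 1_{\mathcal G}(X_0-Z_0+\sigma\widetilde U)\|\le C\delta\rho.
$$
For small $\delta$ it follows that $\rho\le2\sigma\|\widetilde U\|\le C\sigma\sqrt{d\tau}$. Combining these bounds proves (11). ∎

### A.4 The response is spread over many directions

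Given $B$, we have $U_i=\Xi(A_i+A_i^*)$, where
$$
A_i=\int_0^\infty g(t)\,\partial_i\phi(y_t)\otimes\phi(y_t)\,\mathrm dt.
$$
Put $\Gamma=\sum_{i=1}^dA_iA_i^*$. This positive trace-class operator depends only on $B$. The next lemma implies that a low-dimensional subspace carries little of its trace.

**Lemma A.3.** *With $\Theta=(1+3/(\lambda r^2))^{d/6}$,*
$$
\mathbb E|\Gamma|_{\rm HS}^2\le C\,d\tau^3,\qquad |\mathbb E\Gamma|_{\rm HS}^2\le C\,d\tau^2/\Theta.
$$

*Proof.* We have
$$
\Gamma=\iint g(t_1)g(t_2)\,e^{-|y_{t_1}-y_{t_2}|^2/2}\sum_i\partial_i\phi(y_{t_1})\otimes\partial_i\phi(y_{t_2})\,\mathrm dt_1\mathrm dt_2.
$$
The matrix with entries $\langle\partial_i\phi(y),\partial_j\phi(y+w)\rangle$ is $(I-ww^\top)e^{-|w|^2/2}$. Its Frobenius norm is at most $C\sqrt d\,e^{-|w|^2/4}$.

Let $\Gamma'$ be built from a second path $y'$. Expand $\langle\Gamma,\Gamma'\rangle_{\rm HS}$, apply Cauchy–Schwarz to the sum over $i,j$, and bound one exponential by $1$. This yields
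$$
\langle\Gamma,\Gamma'\rangle_{\rm HS}\le Cd\int e^{-|y_{t_1}-y_{t_2}|^2/4}\,e^{-|y'_{t_3}-y'_{t_4}|^2/4}\,e^{-|y_{t_1}-y'_{t_3}|^2/4}\prod_{j=1}^4g(t_j)\,\mathrm dt_j.
$$

First take $y'=y$. By Hölder's inequality and (7), the product of the three exponentials has mean at most $\theta(t_1-t_2)\theta(t_3-t_4)\theta(t_1-t_3)$. Integrating over $t_2$, $t_4$ and $t_3$ with (8) gives the first bound.

Next let $y'$ be an independent copy of $y$. Then $\mathbb E\langle\Gamma,\Gamma'\rangle_{\rm HS}=|\mathbb E\Gamma|_{\rm HS}^2$. Now $y_{t_1}-y'_{t_3}\sim\mathcal N(0,2I/(\lambda r^2))$, so the third factor in Hölder's inequality is $1/\Theta$. This gives the second bound. ∎

### A.5 Proof of Theorem 4.2

Set $\tau=c_1/n$, where $c_1$ will be chosen small. Run the algorithm on the random potential (10).

**Step 1: Truncation.** Interrupt the algorithm, with output $0$, if it asks for more than $nd/\tau^3$ charged queries. Let $N$ be the number it then makes. Let $\mathcal A$ be the event that $\mathcal G$ holds and there is no interruption. Lemma A.1 and Markov's inequality give
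$$
\mathbb EN\le2nd,\qquad \mathbb P(\mathcal A^c)\le2\tau^3.
$$

**Step 2: The posterior.** A query at $z$ in direction $u$ returns a known number plus $\Xi(Y)$. With $\phi$ evaluated at $z/r$, the tensor $Y$ is a known linear combination of
$$
\phi\otimes\phi\qquad\text{and}\qquad\partial_u\phi\otimes\phi+\phi\otimes\partial_u\phi.
$$
For a value query take $u=0$. Let $\mathcal Q$ be the span of the queried tensors $Y$. Let $\mathcal V\subset\mathbb H$ be the span of the corresponding vectors $\phi$ and $\partial_u\phi$. Then $\mathcal Q\subset\mathcal V\otimes\mathcal V$, and each query adds at most two dimensions to $\mathcal V$.

Let $\mathcal T$ be the $\sigma$-field generated by $B$, the seed and the answers. Given $B$, the seed and the earlier answers, each query is a fixed linear functional of $\Xi$. By induction on the queries, $\Xi$ is Gaussian given $\mathcal T$, with covariance the orthogonal projection onto $\mathcal Q^\perp$.

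Thus $D=U-\mathbb E[U\mid\mathcal T]$ is conditionally a centered Gaussian vector. Writing $P$ for orthogonal projections,
$$
\|D\|^2=\|U\|^2-\mathbb E\sum_i|P_{\mathcal Q}(A_i+A_i^*)|_{\rm HS}^2.
$$
Since $\mathcal Q\subset\mathcal V\otimes\mathcal V$,
$$
|P_{\mathcal Q}(A_i+A_i^*)|_{\rm HS}\le|P_{\mathcal V}(A_i+A_i^*)P_{\mathcal V}|_{\rm HS}\le2|P_{\mathcal V}A_i|_{\rm HS}.
$$
Therefore
$$
\|D\|^2\ge c\,d\tau-4\,\mathbb E\operatorname{tr}(P_{\mathcal V}\Gamma). \tag{12}
$$

**Step 3: Counting dimensions.** Decompose $\mathcal V=\mathcal V_0\oplus\mathcal V_1$ orthogonally, where $\mathcal V_0$ comes from the free queries. Then $\dim\mathcal V_0\le2N_0$ and $\dim\mathcal V_1\le2N$. Moreover $\mathcal V_0$ is independent of $B$, and hence of $\Gamma$. Cauchy–Schwarz and Lemma A.3 give
$$
\begin{aligned}
\mathbb E\operatorname{tr}(P_{\mathcal V}\Gamma)&\le\sqrt{2N_0}\,|\mathbb E\Gamma|_{\rm HS}+\big(2\,\mathbb EN\cdot\mathbb E|\Gamma|_{\rm HS}^2\big)^{1/2}\\
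&\le C\,d\tau\Big(\sqrt{N_0/(d\Theta)}+\sqrt{c_1}\Big).
\end{aligned}
$$
Put $b=3/(\lambda c_1)$, and take $c_1$ small enough that $b\ge1$. Since $r^2\le c_1d/n$,
$$
\Theta\ge\Big(1+\frac nd\Big)^{d/6}\Big(1+\frac{(b-1)n}{n+d}\Big)^{d/6}\ge2^{\min\{n,d\}/6}\,\frac b6.
$$
The last step uses Bernoulli's inequality and $nd\ge n+d$. Hence $N_0/(d\Theta)\le2\lambda c_1$. For small $c_1$, (12) now yields $\|D\|^2\ge c\,d\tau$.

**Step 4: Conclusion.** The estimate $\widehat U=(Z_0-\hat x)/\sigma$ is $\mathcal T$-measurable. Write $U-\widehat U=D+w$, where $w$ is also $\mathcal T$-measurable. On the event $\langle D,w\rangle\ge0$ we have $|U-\widehat U|\ge|D|$. By conditional symmetry, this event carries at least half of $\mathbb E|D|^2$. Since $\mathbb E|D|^4\le16\,\mathbb E|U|^4\le Cd^2$,
$$
\|\mathbf 1_{\mathcal A}(U-\widehat U)\|^2\ge\tfrac12\|D\|^2-\big(\mathbb P(\mathcal A^c)\,\mathbb E|D|^4\big)^{1/2}\ge(c-C\sqrt\tau)\,d\tau.
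$$
Now $X_0-\hat x=\sigma(\widehat U-U)+(X_0-Z_0+\sigma U)$. Fix $c_1$ and $\delta$ small enough. Then (11) gives
$$
\|\mathbf 1_{\mathcal A}(X_0-\hat x)\|^2\ge c\,\sigma^2d\tau
=c\,\delta^2\,\frac{d\,\tau^{\alpha+1}\min\{1,d\tau^\alpha\}^{k-1}}{\log(1/\tau)}\ge c'\,d\,\mathcal E(n).
$$
On $\mathcal A$, the potential lies in $\mathcal F_k$ and $\hat x$ is the output of the original algorithm. The left side is therefore at most its worst-case squared error. ∎

## B Proof of the sampling lower bound (Theorem 4.1)

The noise of a surrogate raises the energy of the chain, and accuracy in $W_2$ limits how much energy can be added. The same noise governs the tracking error. We make both statements quantitative and then apply Theorem 4.2.

Since $\mathcal E(n)\le1$, we may assume $\epsilon\le c_0\sqrt d$ for a small constant $c_0$. Fix $f\in\mathcal F_k$ and renumber the steps so that $M=0$. By (4) and hypothesis 1, $\|s^m\|\le C\sqrt d$ for $0\le m\le K$. It follows from (3) that $F^m$ is square integrable for $0\le m<K$.

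**Lemma B.1.** *There are numbers $Q_0,\dots,Q_K$ with $|Q_m|\le C\epsilon\sqrt d$ such that, for $0\le m<K$,*
$$
c\,h^2d\le h^2\|F^m\|^2\le Q_{m+1}-Q_m+Ch\epsilon\sqrt d.
$$

*Proof.* Jensen's inequality, (4) and the hypotheses give
$$
\|F^m\|\ge\|\nabla f(x^m)\|-\epsilon\ge\sqrt{\mu d}-(L+1)\epsilon.
$$
This proves the first inequality.

Let $\Phi_1,\Phi_2$ be $C$-Lipschitz maps vanishing at $0$. An optimal coupling and Cauchy–Schwarz show that
$$
\big|\mathbb E_{q_m}\langle\Phi_1,\Phi_2\rangle-\mathbb E_\pi\langle\Phi_1,\Phi_2\rangle\big|\le C\epsilon\sqrt d. \tag{13}
$$

In the overdamped case take $Q_m=\|x^m\|^2-\mathbb E_p|x|^2$. The update gives
$$
Q_{m+1}-Q_m=h^2\|F^m\|^2-2h\big(\mathbb E\langle x^m,\nabla f(x^m)+\beta^m\rangle-d\big).
$$
The bracket is $O(\epsilon\sqrt d)$ by (4), (13) and hypothesis 2.

In the underdamped case put $\bar h=(1-e^{-2h})/2\asymp h$. Then $v^{m+1}$ equals $e^{-2h}v^m-\gamma\bar hF^m$ plus an independent $\mathcal N(0,\gamma(1-e^{-4h})I)$ vector. For $Q_m=\|v^m\|^2-\gamma d$ we obtain
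$$
Q_{m+1}=e^{-4h}Q_m+\gamma^2\bar h^2\|F^m\|^2-2\gamma\bar he^{-2h}\,\mathbb E\langle v^m,\nabla f(x^m)+\beta^m\rangle.
$$
Since $\mathbb E_\pi\langle v,\nabla f\rangle=0$, both $Q_m$ and the last expectation are $O(\epsilon\sqrt d)$. Multiplying $Q_m$ by a constant finishes the proof. ∎

Drive steps $0,\dots,K-1$ by a two-sided Brownian motion $B$ that is independent of everything before step $0$. Let $S$ be its stationary solution, and put $\rho_m=\|s^m-S_{mh}\|_*$.

**Lemma B.2.** *We have $\rho_K^2\le C\epsilon\sqrt d$.*

*Proof.* Let $\widehat S_t$, $0\le t\le h$, solve (1) during step $m$, starting from $s^m$. By (2), $\|\widehat S_h-S_{(m+1)h}\|_*\le e^{-\omega h}\rho_m$. Grönwall's inequality gives $\|\widehat S_t-s^m\|\le C\sqrt{hd}$. Furthermore,
$$
s^{m+1}-\widehat S_h=-\mathsf J_h\zeta^m-\int_0^he^{(h-t)\mathsf A}\mathsf J\big(\beta^m+\nabla f(x^m)-\nabla f(\widehat X_t)\big)\,\mathrm dt.
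$$
The integral has norm at most $Ch(\epsilon+\sqrt{hd})$.

The increments of $B$ outside $[0,mh]$ are independent of $(\mathcal P_m,F^m)$. Hence $\zeta^m$ is centered given $\mathcal P_m$ and the whole path $B$, and these determine every other term of $s^{m+1}-S_{(m+1)h}$. It follows that
$$
\rho_{m+1}^2\le\big(e^{-\omega h}\rho_m+Ch(\epsilon+\sqrt{hd})\big)^2+Ch^2\|\zeta^m\|^2.
$$
We use $\|\zeta^m\|\le\|F^m\|$, the first inequality of Lemma B.1, and
$$
(ta+b)^2\le ta^2+\frac{b^2}{1-t}\qquad(0<t<1). \tag{14}
$$
These give
$$
\rho_{m+1}^2\le e^{-\omega h}\rho_m^2+C_1h^2\|F^m\|^2+Ch\epsilon^2.
$$
By Lemma B.1, the numbers $T_m=\rho_m^2-C_1Q_m$ satisfy $T_{m+1}\le e^{-\omega h}T_m+Ch\epsilon\sqrt d$. Since $T_0\le Cd$, iteration gives $\rho_K^2\le Cde^{-\omega hK}+C\epsilon\sqrt d$. The choice of $K$ completes the proof. ∎

*Proof of Theorem 4.1.* We build a tracking algorithm from the scheme. It first runs the scheme up to step $M$ with private randomness, using the free queries for the first $\lfloor N_0\rfloor$ of its queries. It then drives the next $K$ steps by the given path $B$ on $[-Kh,0]$ and outputs the final position.

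This algorithm makes at most $nd$ charged queries in expectation. By Lemma B.2 and a shift of time, its squared error is at most $C\epsilon\sqrt d$ for every $f\in\mathcal F_k$. Theorem 4.2 gives $C\epsilon\sqrt d\ge c\,d\,\mathcal E(n)$. ∎

*Proof of Corollary 4.1.* We first show that $Mh\ge c$. Use the potential $\lambda|x-x^*|^2/2$ with $|x^*|=\sqrt d$. Taking expectations in (3) gives
$$
|\mathbb Es^{m+1}|\le(1+Ch)|\mathbb Es^m|+Ch\sqrt d.
$$
Since $s^0=0$, we get $|\mathbb Es^M|\le(e^{CMh}-1)\sqrt d$. Accuracy requires $|\mathbb Es^M|\ge\sqrt d-\epsilon\ge\sqrt d/2$. Thus $Mh\ge c$, and so $M+K\le CM\log\Lambda$.

Theorem 4.1 now applies with $n=\max\{2,\,CN\log\Lambda/d\}$. If $k=1$ or $n^\alpha\le d$, it gives $n^{\alpha+1}\log n\ge c\Lambda$. Otherwise $n^{\alpha+1}>d^{1+1/\alpha}\ge\Lambda$. In both cases $n\ge c(\Lambda/\log\Lambda)^{1/(\alpha+1)}$. For large $\Lambda$ this exceeds $2$, and the bound on $N$ follows. ∎

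## C Proof of convergence of Algorithm 1 (Theorem 5.1)

Theorem 4.2 rules out a proof in which the chain and the diffusion share their Brownian motion. We construct a second Brownian motion that absorbs most of the gradient noise. Three lemmas prepare the argument.

**Lemma C.1.** *Let $\xi\sim\mathcal N(0,1)$, and let $\eta$ be an independent Bernoulli variable with mean $1/\ell$. Let $w(a)$ be the squared $W_2$ distance between the laws of $\xi+a(\eta-1/\ell)$ and $\xi$. For all real $a,b$,*
$$
w(a)\le C\Big(\frac{b^4}{\ell^2}+\frac{b^8}\ell+\frac{(a-b)^2}\ell\Big).
$$

*Proof.* The obvious coupling gives $w(a)\le a^2/\ell$.

Suppose $|a|\le1$, and let $Y,Y'$ be independent copies of $a(\eta-1/\ell)$. The $\chi^2$ divergence of the law of $\xi+Y$ from $\mathcal N(0,1)$ is
$$
\mathbb Ee^{YY'}-1\le\mathbb E(YY')^2\le a^4/\ell^2,
$$
because $|YY'|\le1$ and $\mathbb EYY'=0$. Talagrand's inequality [24] states that $W_2^2\le2\,\mathrm{KL}$ relative to $\mathcal N(0,1)$. Since $\mathrm{KL}\le\chi^2$, we get $w(a)\le2a^4/\ell^2$.

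Thus $w(a)\le2a^4/\ell^2+a^8/\ell$ for every $a$. This proves the claim when $|a|\le2|b|$. Otherwise $|a|\le2|a-b|$, and the first bound applies. ∎

**Lemma C.2.** *For the stationary solution, every $i$ and every $t\ge0$,*
$$
\mathbb E|\partial_if(X_t)-\partial_if(X_0)|^8\le Ct^{4\alpha}.
$$

*Proof.* In the underdamped case, the time derivative of $\partial_if(X_t)$ is $\langle\nabla\partial_if(X_t),V_t\rangle$. Given $X_t$, it is a centered Gaussian with variance at most $\gamma L^2$. Minkowski's inequality gives the claim.

In the overdamped case we use the forward–backward decomposition of [25]. Let $\varphi$ be smooth and $L$-Lipschitz, with bounded second derivatives. Apply Itô's formula to $\varphi$ along $X$ and along its time reversal on $[0,t]$, which has the same law. The two drift integrals coincide. Subtracting shows that $2(\varphi(X_t)-\varphi(X_0))$ is a difference of terminal values of two continuous martingales, each with quadratic variation at most $2L^2t$. The Burkholder–Davis–Gundy inequality gives the bound for $\varphi$. Mollification gives it for $\partial_if$. ∎

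The local error of freezing the force along the stationary solution is
$$
R_m=\int_0^he^{(h-t)\mathsf A}\mathsf J\big(\nabla f(X_{mh+t})-\nabla f(X_{mh})\big)\,\mathrm dt.
$$
The overdamped part of the next lemma is the form of the first-order estimate of [22] that we need.

**Lemma C.3.** *We can write $R_m=h(u_{m+1}-u_m)+R_m'+R_m''$, where $u_m$ and $R_m'$ are functions of $S_{mh}$, $\mathbb E[R_m''\mid S_{mh}]=0$, and*
$$
\|u_m\|\le C\sqrt d,\qquad\|R_m'\|\le Ch^2\sqrt d,\qquad\|R_m''\|\le Ch^{3/2}\sqrt d.
$$

*Proof.* Lemma C.2 gives $\|R_m\|\le Ch^{1+\alpha/2}\sqrt d$. In the underdamped case take $u_m=0$ and $R_m'=\mathbb E[R_m\mid S_{mh}]$.

In the overdamped case the semigroup is $\mathsf P_t=e^{-t\mathsf L}$, with $\mathsf L\ge0$ self-adjoint on $L^2(p)$. Define, coordinate by coordinate,
$$
u=\Phi(h\mathsf L)\nabla f,\qquad\Phi(z)=\frac{\int_0^1(1-e^{-tz})\,\mathrm dt}{1-e^{-z}}\in[0,1],\qquad\Phi(0)=\tfrac12.
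$$
Then $h(\mathsf P_h-I)u=\int_0^h(\mathsf P_t-I)\nabla f\,\mathrm dt$. With $u_m=u(X_{mh})$ and $R_m'=0$, the remainder $R_m''$ is therefore conditionally centered.

The spectral theorem gives $\|u_m\|^2\le\mathbb E_p|\nabla f|^2\le Ld$ and
$$
\|u_{m+1}-u_m\|^2=2\langle u,(I-\mathsf P_h)u\rangle_{L^2(p)}\le2\langle\nabla f,(I-\mathsf P_h)\nabla f\rangle_{L^2(p)}.
$$
The right side equals $\|\nabla f(X_h)-\nabla f(X_0)\|^2\le Chd$. This bounds $R_m''$. ∎

*Proof of Theorem 5.1.* Put $\tau=\ell h$, so that $h\le\tau^{\alpha+1}\le8h$. In particular $\tau$ is small when $h$ is. Let $m'=\ell\lfloor m/\ell\rfloor$ and $\Delta=\nabla f(x^m)-\nabla f(x^{m'})$. Then
$$
F_i^m-\partial_if(x^m)=\ell\Delta_i(\eta_i-1/\ell).
$$
Hence the scheme is unbiased, and this expression is $\zeta_i^m$.

**Step 1: A new Brownian motion.** On step $m$, decompose $B_{mh+t}-B_{mh}$ into a Brownian bridge and the independent linear part $t\xi/\sqrt h$, where $\xi\sim\mathcal N(0,I)$. Given the past, the vector $\tilde\xi=\xi-\sqrt h\,\zeta^m/\varsigma$ has independent coordinates
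$$
\tilde\xi_i=\xi_i+a_i(\eta_i-1/\ell),\qquad a_i=-\sqrt h\,\ell\Delta_i/\varsigma.
$$
Map each $\tilde\xi_i$ to a standard Gaussian $\xi_i'$ by the increasing transport map, which is optimal for $W_2$. Define $B'$ on this step using the same bridge and the linear part $t\xi'/\sqrt h$.

Given the past, $\xi'$ is standard Gaussian and independent of the bridge. Thus $B'$ is a Brownian motion. With $\zeta'=\varsigma(\xi'-\tilde\xi)/\sqrt h$, we have
$$
\varsigma\,\mathrm dB_t-\zeta^m\,\mathrm dt=\varsigma\,\mathrm dB'_t-\zeta'\,\mathrm dt.
$$
The chain therefore satisfies (3) with Brownian motion $B'$ and force $\nabla f(x^m)+\zeta'$. The new noise $\zeta'$ is centered given the past.

Let $S$ solve (1) with $B'$, starting from an independent $S_0\sim\pi$ that we include in the past. This process has the law of the stationary solution. Put $\rho_m=\|s^m-S_{mh}\|_*$.

**Step 2: The size of the new noise.** Define $b_i$ like $a_i$, with $X_{mh}$ and $X_{m'h}$ in place of $x^m$ and $x^{m'}$. By Lemma C.2,
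$$
(\mathbb Eb_i^8)^{1/4}\le Ch\ell^2\tau^\alpha=C\ell\tau^{\alpha+1}\le C\tau.
$$
Hence $\mathbb Eb_i^4/\ell^2\le Ch^2$ and $\mathbb Eb_i^8/\ell\le Ch\tau^3\le Ch^2$. The Lipschitz bound on $\nabla f$ gives $\|a-b\|^2/\ell\le C\tau(\rho_m^2+\rho_{m'}^2)$. Lemma C.1 now yields
$$
h^2\|\zeta'\|^2=\varsigma^2h\sum_i\mathbb E\,w(a_i)\le Ch^3d+Ch\tau(\rho_m^2+\rho_{m'}^2). \tag{15}
$$

**Step 3: Iteration.** Let $\Psi(s)=e^{h\mathsf A}s-\mathsf J_h\nabla f(x)$. The map $s\mapsto\Psi(s)-s-h\mathsf b(s)$ is $Ch^2$-Lipschitz. By (2), $\Psi$ is therefore a $(1-\omega h/2)$-contraction in $|\cdot|_*$ for small $h$. Also, $\Psi-\mathrm{id}$ is $Ch$-Lipschitz.

Subtracting the two updates gives
$$
s^{m+1}-S_{(m+1)h}=\Psi(s^m)-\Psi(S_{mh})+R_m-\mathsf J_h\zeta'.
$$
Set $D_m=s^m-S_{mh}-hu_m$. By Lemma C.3,
$$
D_{m+1}=\Psi(s^m)-\Psi(S_{mh}+hu_m)+Y_m+\big(R_m''-\mathsf J_h\zeta'\big),
$$
where $Y_m=R_m'+\Psi(S_{mh}+hu_m)-\Psi(S_{mh})-hu_m$ satisfies $\|Y_m\|\le Ch^2\sqrt d$.

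The last bracket is centered given the past, and the past determines the other terms. Put $T_m=\|D_m\|_*^2$, so that $\rho_m^2\le2T_m+Ch^2d$. From (14) and (15),
$$
T_{m+1}\le(1-\omega h/2)T_m+C_2h\tau(T_m+T_{m'})+C_2h^3d.
$$

Take $h$ small enough that $3C_2\tau\le\omega/4$ and $e^{\omega\tau/4}\le2$. We claim that
$$
T_m\le\overline T_m:=C_3d\,(e^{-\omega hm/4}+h^2),
$$
where $C_3\ge4C_2/\omega$ is large enough for the case $m=0$. If the claim holds up to $m$, then $T_{m'}\le\overline T_{m'}\le2\overline T_m$. Consequently
$$
T_{m+1}\le(1-\omega h/4)\overline T_m+C_2h^3d\le\overline T_{m+1},
$$
which proves the claim. Since $S_{mh}\sim\pi$, we conclude that $W_2(q_m,\pi)\le C\rho_m\le C\sqrt d\,(e^{-\omega hm/8}+h)$. ∎
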